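\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\half}{\tfrac12}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lopt}{\lambda_\star}
\newcommand{\sopt}{s_\star}
\newcommand{\umin}{u_{\min}}
\newcommand{\ind}{\mathbb{I}_{\{\lmin<0\}}}

\title{A Short Analysis of Krylov Subspace Solutions\\
of Regularized Nonconvex Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Carmon and Duchi that
Krylov subspace solutions of the nonconvex trust-region problem converge at
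the rates $e^{-4t/\sqrt{\kappa}}$ and, up to a logarithmic factor, $1/t^2$.
The Lagrange multiplier of the subspace problem lets us compare its solution
with vectors that need not be feasible. Both rates then follow by substituting
explicit polynomials into one inequality. The proof recovers the linear bound
with its original constant, improves the sublinear bound by a factor of four,
and gives the optimal constant for the logarithmic term.
\end{abstract}

\section{Introduction}

Let $A\in\R^{d\times d}$ be symmetric and possibly indefinite, let
$b\in\R^d$, and define
\[
  f(x):=\half x^TAx+b^Tx .
\]
Given $R>0$ or $\rho>0$, the trust-region and cubic-regularized problems are
\begin{equation}\label{eq:problems}
  \min_{\norm{x}\le R} f(x)
  \qquad\text{and}\qquad
  \min_{x\in\R^d} f(x)+\frac{\rho}{3}\norm{x}^3 .
\end{equation}
They define the steps of two standard variants of Newton's
method~\cite{ConnGoTo,CartisGoTo}. For large $d$ it is common to solve them
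over the \emph{Krylov subspace}
\[
  \K_t(A,b):=\mathrm{span}\{b,Ab,\dots,A^{t-1}b\},
\]
which the Lanczos method does with $t$ matrix-vector
products~\cite{GouldLuRoTo}.

Carmon and Duchi~\cite[Theorem~1]{CD18} bound the resulting optimality gap in
two ways. One bound decays exponentially in $t$, at a speed set by a condition
number. The other decays as $t^{-2}$ and involves no condition number. In this
paper we prove both from the first-order optimality conditions and a few
trigonometric identities.

\paragraph{Related work}
The only proof of the full theorem that we know of is the one in~\cite{CD18},
which reappears in~\cite{CD20}. It constructs a feasible point of the subspace
for each bound. For the linear rate, it rescales a Chebyshev approximation of
the solution and estimates the two errors that rescaling causes. For the
sublinear rate, following Ho-Nguyen and
K{\i}l{\i}n\c{c}-Karzan~\cite{HoKi}, it runs projected accelerated gradient
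descent on a convexified problem and cites that method's convergence theorem.
It then moves the iterate to the boundary along an approximate eigenvector,
whose quality comes from the estimate of Kuczy\'nski and
Wo\'zniakowski~\cite{KW}.

Zhang, Shen and Li~\cite{ZhangShLi} proved a linear rate earlier, and further
bounds of that type appear in~\cite{GouldSi,JiaWa}. Paquette and
Vavasis~\cite[Section~9]{PaquetteVa} derive a linear rate and a $t^{-2}$ rate
for \emph{convex} trust-region problems from Chebyshev polynomials, so the
polynomial route to the convex rates is not new. Neither are the one-sided
Chebyshev and Fej\'er polynomials that we use. The multiplier of the subspace
problem has also been studied: Luk\v{s}an, Matonoha and
Vl\v{c}ek~\cite{LuksanMaVl} show that it increases with $t$ and never exceeds
the true multiplier, and Jia and Wang~\cite{JiaWa} bound the difference. We
need neither result.

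Our proof compares with that of~\cite{CD18} as follows.
\begin{enumerate}
\item Both rates come from one inequality, which holds for every comparison
  vector in the subspace, feasible or not. This removes the rescaling, its
  error estimates, and the move to the boundary.
\item We neither analyze nor cite an auxiliary algorithm. One explicit
  polynomial replaces the convexified problem and accelerated gradient
  descent, for indefinite $A$ as well.
\item We keep the identity~\eqref{eq:identity} and the estimate of~\cite{KW}.
  We prove the latter, with the same polynomial, in one paragraph.
\item The constants $4$ and $1/8$ in the sublinear bound become $1$ and
  $1/32$.
\end{enumerate}

\paragraph{Paper organization}
Section~\ref{sec:tr} states and proves the theorem. The whole proof consists
of Section~\ref{sec:proof} and two textbook lemmas, which we verify in
Section~\ref{sec:aux} of the supplement. Section~\ref{sec:cubic} carries the
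bounds over to cubic regularization, and Section~\ref{sec:lower} shows that
the constant $1/32$ is optimal.

\paragraph{Notation}
The extreme eigenvalues of $A$ are $\lmin$ and $\lmax$, their difference is
$L:=\lmax-\lmin$, and $\umin$ is any unit eigenvector for $\lmin$. Norms are
Euclidean. We use throughout that $p(M)b\in\K_t(A,b)$ whenever $p$ is a
polynomial of degree less than $t$ and $M$ is a linear combination of $A$ and
$I$.

\section{The trust-region problem}\label{sec:tr}

Let $\sopt$ be a global minimizer of $f$ over the ball $\norm{x}\le R$, and
let $\lopt\ge0$ be its Lagrange multiplier~\cite[Ch.~7]{ConnGoTo}. Thus
\begin{equation}\label{eq:kkt}
  H:=A+\lopt I\succeq0,\qquad H\sopt=-b,\qquad \lopt(R-\norm{\sopt})=0 .
\end{equation}
Let $s_t$ minimize $f$ over $\{x\in\K_t(A,b):\norm{x}\le R\}$. We assume
$b\ne0$, so that $H\ne0$.\footnote{If $b=0$ then $s_t=0$. This point is
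optimal when $\lmin\ge0$. When $\lmin<0$ we have $\lmin+\lopt=0$ and
$\umin^Tb=0$, and both bounds are vacuous.}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For all $t\ge1$,
\begin{equation}\label{eq:linear}
  f(s_t)-f(\sopt)\le 36\,[f(0)-f(\sopt)]
  \exp\left\{-4t\sqrt{\frac{\lmin+\lopt}{\lmax+\lopt}}\right\}
\end{equation}
and
\begin{equation}\label{eq:sublinear}
  f(s_t)-f(\sopt)\le\frac{(\lmax-\lmin)\norm{\sopt}^2}{(t-\half)^2}
  \left[1+\frac{\ind}{32}
  \log^2\left(\frac{4\norm{b}^2}{(\umin^Tb)^2}\right)\right].
\end{equation}
\end{theorem}

The logarithmic term is absent when $\lmin\ge0$. When $\lmin<0$ and
$\umin^Tb=0$, the bound~\eqref{eq:sublinear} is vacuous. Theorem~1
of~\cite{CD18} is the same statement with the right side
of~\eqref{eq:sublinear} multiplied by four. The exponent
in~\eqref{eq:linear} is $-4t/\sqrt{\kappa}$, where $\kappa$ is the condition
number of $H$.

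\subsection{Proof sketch}

Because $H\sopt=-b$, every $y\in\R^d$ satisfies
\begin{equation}\label{eq:identity}
  f(y)-f(\sopt)=\half(y-\sopt)^TH(y-\sopt)
  +\frac{\lopt}{2}\left(\norm{\sopt}^2-\norm{y}^2\right).
\end{equation}
Bounding $f(s_t)$ by $f(y)$ requires a feasible $y$, and the last term forces
the norm of $y$ to be very close to that of $\sopt$. We avoid both demands by
subtracting from~\eqref{eq:identity} the same identity for the subspace
problem, which has a multiplier $\mu$ of its own. The result bounds the gap
for \emph{every} $y\in\K_t(A,b)$, with $\lopt-\mu$ in place of $\lopt$.

For the linear rate we choose $y$ to overshoot or undershoot $\sopt$ in every
eigendirection, so that the last term is nonpositive and can be dropped. For
the sublinear rate we undershoot, and use the fact that $\mu$ cannot lie far
below $-\lmin$.

\subsection{Building blocks}

The first lemma is the usual optimality condition~\cite{MoreSo,ConnGoTo},
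stated for a subspace.

\begin{lemma}[Lagrange multipliers]\label{lem:mult}
Let $V\subseteq\R^d$ be a subspace and let $s$ minimize $f$ over
$\{x\in V:\norm{x}\le R\}$. There is $\mu\ge0$ with $\mu(R-\norm{s})=0$ such
that, for all $y,z\in V$,
\[
  f(y)-f(s)=\half(y-s)^T(A+\mu I)(y-s)
  +\frac{\mu}{2}\left(\norm{s}^2-\norm{y}^2\right)
  \quad\text{and}\quad z^T(A+\mu I)z\ge0 .
\]
\end{lemma}

\begin{lemma}[Chebyshev polynomials]\label{lem:cheb}
For $n\ge1$ let $C_n(x):=T_n(1-2x)$, where $T_n$ is the Chebyshev polynomial
of the first kind and degree $n$.
\begin{enumerate}
\item[(a)] $F_n(x):=(1-C_n(x))/(2n^2x)$ is a polynomial of degree $n-1$ with
  $F_n(0)=1$. On $[0,1]$ we have $|C_n|\le1$ and $0\le F_n\le1$.
\item[(b)] For $x>0$ we have $C_n(-x)>1$ and
  $C_n(-x)\ge\half\exp\big(2n\sqrt{x/(1+x)}\big)$.
\item[(c)] $1-C_{2n-1}(x)=2xD_n(x)^2$ for a polynomial $D_n$ of degree $n-1$.
\end{enumerate}
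\end{lemma}

Each lemma takes a few lines to prove; see Section~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

If $L=0$ then $\sopt$ is a multiple of $b$ and the gap is zero, so assume
$L>0$. The eigenvalues $h_1,\dots,h_d$ of $H$ lie in $[\alpha,\beta]$, where
$\alpha:=\lmin+\lopt\ge0$ and $\beta:=\alpha+L$. Let $w_1,\dots,w_d$ be the
squared coordinates of $\sopt$ in a corresponding orthonormal eigenbasis.

Let $\mu$ be the multiplier that Lemma~\ref{lem:mult} gives for
$V=\K_t(A,b)$ and $s=s_t$. Since
$\mu\norm{s_t}^2=\mu R^2\ge\mu\norm{\sopt}^2$, the lemma shows that
\begin{equation}\label{eq:subspace}
  f(y)-f(s_t)\ge\frac{\mu}{2}\left(\norm{\sopt}^2-\norm{y}^2\right)
  \quad\text{for all }y\in\K_t(A,b).
\end{equation}
Let $q$ be any polynomial of degree at most $t$ with $q(0)=1$, and write
$q(h)=1-hp(h)$. Then $y=\sopt-q(H)\sopt=-p(H)b$ lies in $\K_t(A,b)$.
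Subtracting~\eqref{eq:subspace} from~\eqref{eq:identity} at this $y$, and
writing $q_i:=q(h_i)$, gives
\begin{equation}\label{eq:key}
  f(s_t)-f(\sopt)\le\frac12\sum_{i=1}^d w_i
  \left[h_iq_i^2+(\lopt-\mu)\,q_i(2-q_i)\right].
\end{equation}
It remains to choose $q$.

\paragraph{Linear convergence}
Let $\Delta:=f(0)-f(\sopt)$. The gap is at most $\Delta$, which
proves~\eqref{eq:linear} when $\alpha=0$. For $\alpha>0$, let
$\gamma:=C_t(-\alpha/L)>1$ and take
\[
  q(h)=\frac{C_t\big((h-\alpha)/L\big)-\sigma}{\gamma-\sigma},
  \qquad
  \sigma=\begin{cases}\phantom{-}1&\text{if }\mu\le\lopt,\\
  -1&\text{if }\mu>\lopt.\end{cases}
\]
As $|C_t|\le1$ on $[0,1]$, we have $q_i\le0$ in the first case and
$0\le q_i\le1$ in the second. In both cases $(\lopt-\mu)q_i(2-q_i)\le0$ and
$|q_i|\le2/(\gamma-1)$. Also $\half\sum_iw_ih_i\le\Delta$,
by~\eqref{eq:identity} at $y=0$. So~\eqref{eq:key} and the trivial bound
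$\Delta$ give
\begin{equation}\label{eq:gamma}
  f(s_t)-f(\sopt)\le\Delta\cdot\min\Big\{1,\frac{2}{\gamma-1}\Big\}^2
  \le\Delta\cdot\Big(\frac{3}{\gamma}\Big)^2
  \le36\,\Delta\,e^{-4t\sqrt{\alpha/\beta}} .
\end{equation}
The second inequality holds because $1\le3/\gamma$ for $\gamma\le3$ and
$2/(\gamma-1)\le3/\gamma$ for $\gamma\ge3$. The third is
Lemma~\ref{lem:cheb}(b) with $x=\alpha/L$. This proves~\eqref{eq:linear}.

\paragraph{Sublinear convergence}
Now take
\[
  q(h)=(1-h/\beta)\,F_t(h/\beta).
\]
By Lemma~\ref{lem:cheb}(a),
\[
  0\le q_i\le1
  \qquad\text{and}\qquad
  h_iq_i=(\beta-h_i)\,\frac{1-C_t(h_i/\beta)}{2t^2}\le\frac{L}{t^2}.
\]
Let $\epsilon:=\max\{0,-\lmin-\mu\}$, so that
$\lopt-\mu\le\alpha+\epsilon\le h_i+\epsilon$. Since $0\le q_i(2-q_i)\le1$,
the bracket in~\eqref{eq:key} is at most
$h_iq_i^2+h_iq_i(2-q_i)+\epsilon=2h_iq_i+\epsilon$. Therefore
\begin{equation}\label{eq:almost}
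  f(s_t)-f(\sopt)\le
  \Big(\frac{L}{t^2}+\frac{\epsilon}{2}\Big)\norm{\sopt}^2 .
\end{equation}
This proves~\eqref{eq:sublinear} when $\epsilon=0$, and in particular when
$\lmin\ge0$.

Suppose finally that $\epsilon>0$ and $\umin^Tb\ne0$. The extreme eigenvalues
of $A+\mu I$ are $-\epsilon$ and $L-\epsilon$, and by Lemma~\ref{lem:mult}
its quadratic form is nonnegative on $\K_t(A,b)$. Hence $L-\epsilon>0$, since
otherwise the form would be negative at $b$. The matrix
$M:=(A+\mu I)/(L-\epsilon)$ has eigenvalues at most $1$, and its eigenvalue at
$\umin$ is $-\epsilon/(L-\epsilon)$. Write $C:=C_{2t-1}$ and
$z:=D_t(M)b\in\K_t(A,b)$. By Lemma~\ref{lem:cheb}(c),
\[
  \norm{b}^2-b^TC(M)b=2z^TMz\ge0 .
\]
Since $1+C\ge0$ on $(-\infty,1]$, we may keep only the component along $\umin$
and apply Lemma~\ref{lem:cheb}(b):
\begin{equation}\label{eq:eps}
  2\norm{b}^2\ge b^T\big(I+C(M)\big)b
  \ge(\umin^Tb)^2\,C\Big(\frac{-\epsilon}{L-\epsilon}\Big)
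  \ge\half(\umin^Tb)^2e^{(4t-2)\sqrt{\epsilon/L}} .
\end{equation}
Taking logarithms gives
\[
  \epsilon\le\frac{L}{16(t-\half)^2}
  \log^2\left(\frac{4\norm{b}^2}{(\umin^Tb)^2}\right),
\]
which together with~\eqref{eq:almost} proves~\eqref{eq:sublinear}. \qed

\subsection{Randomization for the hard case}

Both bounds are vacuous when $\lopt=-\lmin>0$, which forces $\umin^Tb=0$. One
remedy in~\cite{CD18} adds a second Krylov subspace, generated by a random
vector. The proof above applies to it directly.

\begin{corollary}\label{cor:random}
Let $0<\delta<1$, draw $v$ uniformly from the unit sphere, and let $\bar s_t$
minimize $f$ over the points of $V=\K_t(A,b)+\K_t(A,v)$ with norm at most $R$.
With probability at least $1-\delta$,
\[
  f(\bar s_t)-f(\sopt)\le\frac{L\norm{\sopt}^2}{(t-\half)^2}
  \left[1+\frac{\ind}{32}\log^2\Big(\frac{4d}{\delta^2}\Big)\right].
\]
\end{corollary}

\begin{proof}
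Take $\mu$ from Lemma~\ref{lem:mult} for this $V$. The derivation
of~\eqref{eq:almost} needs only $\K_t(A,b)\subseteq V$. Since
$\K_t(A,v)\subseteq V$, the bound~\eqref{eq:eps} holds with $v$ in place of
$b$. Finally, $(\umin^Tv)^2\ge\delta^2/d$ with probability at least
$1-\delta$~\cite[proof of Corollary~2]{CD18}.
\end{proof}

\section{The cubic-regularized problem}\label{sec:cubic}

Let $\hat f(x):=f(x)+\frac{\rho}{3}\norm{x}^3$. Let $\hat s_\star$ minimize
$\hat f$ over $\R^d$, and let $\hat s_t$ minimize it over $\K_t(A,b)$. We
transfer the bounds by the reduction in~\cite[Section~3]{CD18}.

\begin{corollary}\label{cor:cubic}
The bounds~\eqref{eq:linear} and~\eqref{eq:sublinear} hold with
$\hat f$, $\hat s_t$, $\hat s_\star$ and $\rho\norm{\hat s_\star}$ in place of
$f$, $s_t$, $\sopt$ and $\lopt$.
\end{corollary}

\begin{proof}
By~\cite[Theorem~3.1]{CartisGoTo}, the point $\sopt=\hat s_\star$
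satisfies~\eqref{eq:kkt} with $R=\norm{\hat s_\star}$ and $\lopt=\rho R$.
By~\eqref{eq:identity} it solves the trust-region problem of radius $R$. As
$\norm{s_t}\le\norm{\sopt}$,
\[
  \hat f(\hat s_t)-\hat f(\sopt)\le\hat f(s_t)-\hat f(\sopt)
  \le f(s_t)-f(\sopt),
\]
which gives the sublinear bound. The quantity
$\hat\Delta:=\hat f(0)-\hat f(\sopt)=\half\sopt^TH\sopt+\frac{\rho}{6}R^3$
bounds both the cubic gap and $\half\sum_iw_ih_i$. Hence~\eqref{eq:gamma}
holds for the cubic gap with $\hat\Delta$ in place of $\Delta$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Carmon and Duchi~\cite[Section~4]{CD18} give lower bounds matching their rates
up to numerical constants. For the logarithmic term, the constant in
Theorem~\ref{thm:main} cannot be lowered at all.

\begin{theorem}\label{thm:lower}
Let $c_0,c_1\ge0$. If~\eqref{eq:sublinear} holds for all instances and all
$t$ with $c_0$ and $c_1$ in place of $1$ and $1/32$, then $c_1\ge1/32$.
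\end{theorem}

The proof, in Section~\ref{sec:lower-proof}, uses an explicit tridiagonal
matrix.

\appendix
\part*{Supplementary material}

\section{Proofs of the auxiliary lemmas}\label{sec:aux}

Both arguments are standard.

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
The first-order conditions give $\mu\ge0$ with $\mu(R-\norm{s})=0$ such that
$s$ is a stationary point of $f+\frac{\mu}{2}\norm{\cdot}^2$ on $V$. Expanding
this quadratic about $s$ gives the identity. Now let $z\in V$ and $y=s+cz$. If
$\norm{s}<R$, then $\mu=0$ and $y$ is feasible for small $c\ne0$. If
$\norm{s}=R$ and $z^Ts\ne0$, then $\norm{y}=R$ for $c=-2z^Ts/\norm{z}^2$. In
both cases $0\le f(y)-f(s)=\half c^2z^T(A+\mu I)z$. The remaining $z$ follow
by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
The identities $T_n(\cos\theta)=\cos n\theta$ and
$T_n(\cosh\phi)=\cosh n\phi$ become
\[
  C_n(\sin^2\theta)=\cos2n\theta=1-2\sin^2n\theta
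  \qquad\text{and}\qquad
  C_n(-\sinh^2\phi)=\cosh2n\phi .
\]
The first gives $C_n(0)=1$ and
$F_n(\sin^2\theta)=(\sin n\theta/(n\sin\theta))^2$, so (a) follows from
$|\sin n\theta|\le n|\sin\theta|$ and the limit $\theta\to0$. For (b), write
$x=\sinh^2\phi$ with $\phi>0$ and use $\phi\ge\tanh\phi=\sqrt{x/(1+x)}$. For
(c), take $D_n:=1+2\sum_{k=1}^{n-1}C_k$. This is the Dirichlet kernel, so
$D_n(\sin^2\theta)\sin\theta=\sin((2n-1)\theta)$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower-proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\psi>0$ and $t\ge1$, and let $d=t+1$. Let $J\in\R^{d\times d}$ have ones
on its first sub- and superdiagonal, the corner entry
$J_{dd}=\sinh((d+1)\psi)/\sinh(d\psi)$, and zeros elsewhere. The positive
vector $a$ with entries $a_k=\sinh k\psi$ satisfies $Ja=2\cosh(\psi)\,a$. By
the Perron--Frobenius theorem, $2\cosh\psi$ is the largest eigenvalue of $J$.
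Without its corner entry, $J$ has operator norm at most $2$. Hence
$J\succeq-2I$, and $x^TJx\le2\norm{x}^2$ whenever $x_d=0$.

Take $A=-J$, $R=1$ and $b=\eta e_1$ with $\eta>0$. Then
$\lmin=-2\cosh\psi$, $L\le2+2\cosh\psi$ and $\umin=a/\norm{a}$. Every
$x\in\K_t(A,b)$ has $x_d=0$, so
\[
  f(s_t)\ge-1-\eta,
  \qquad\text{while}\qquad
  f(\sopt)\le f(-\umin)\le-\cosh\psi .
\]
Moreover $1\le\norm{b}/|\umin^Tb|=\norm{a}/a_1\le\sqrt{d}\,e^{d\psi}/\sinh\psi$.
For fixed $\psi$, the logarithm in~\eqref{eq:sublinear} is therefore
positive, independent of $\eta$, and at most $2t\psi+O(\log t)$ as
$t\to\infty$. Letting $\eta\to0$ and then $t\to\infty$ in the assumed bound
gives
\[
  \cosh\psi-1\le(2+2\cosh\psi)\cdot4c_1\psi^2 .
\]
Dividing by $\psi^2$ and letting $\psi\to0$ yields $\half\le16c_1$.
\end{proof}

\end{document}
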